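# Loopless Proximal Riemannian EXTRA on Compact Manifolds: A Counterexample, a Correction and a Short Convergence Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm PR-EXTRA of Xiong, Ouyang, You, Shi and Wu addresses distributed composite optimization over a compact manifold. Their main theorem asserts an $\mathcal O(1/K)$ rate with constant stepsizes and one communication round per iteration. We show that this theorem is false as stated. On the unit circle with linear objectives, its bound fails for all stepsizes, and the iterates can converge to a nonstationary point. We then correct the iteration and the stationarity measure, without increasing the cost per iteration, and prove the $\mathcal O(1/K)$ rate for the same problem class. The proof is short and self-contained. One inequality gives both descent and consensus, and one Lyapunov function gives both boundedness and the rate.

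*Key words:* distributed optimization, manifold optimization, composite optimization.

## 1 Introduction

In distributed optimization, the nodes of a network minimize the average of their private costs by exchanging messages with their neighbors. Communication is often the dominant expense. It is therefore desirable to reach exact stationarity with a constant stepsize and a single message per iteration.

In Euclidean spaces, EXTRA [2] achieves this for smooth convex costs, and PG-EXTRA [3] admits nonsmooth terms. When the regularizer is common to all nodes, Alghunaim, Yuan and Sayed [4] found it advantageous to mix the input of the proximal mapping. Their method, P2D2, is generalized in [5]. Related schemes for nonconvex costs are analyzed in [6].

On manifolds, smooth costs have been treated by projected gradient tracking [7] and by variants of EXTRA [8, 9]. For composite costs, the basic tool is the tangent-space proximal step of Chen, Ma, So and Zhang [10]. Wang, Bao and Liu [11] combined this step with gradient tracking and obtained $\mathcal O(\epsilon^{-2})$ iteration complexity, that is, the rate $\mathcal O(1/K)$ for squared residuals. Their theorem is the closest predecessor of ours. It requires several consensus rounds per iteration on each of two variables.

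Xiong et al. [1] proposed PR-EXTRA to obtain this rate with one round on one variable. Their main result, [1, Theorem 4.1], cannot be proved as stated, because it is false. Our contributions are the following.

1. We give an elementary counterexample to [1, Theorems 4.1 and 4.2(3)]. It shows that both the stationarity measure and the iteration have to be changed.
2. We give a corrected iteration, which combines the recursion of [4] with the step of [10]. We prove the rate $\mathcal O(1/K)$ and the stationarity of all accumulation points from three short lemmas, using no result of [1]. These guarantees concern the corrected iteration, not the original one.

Two ingredients of the proof have known precedents. Lemma 4.1 is an approximate three-point inequality in the spirit of Davis, Drusvyatskiy and Shi [12]; see also [13]. The pairing of a weighted primal-dual norm with nonexpansiveness of the proximal mapping comes from [4, 5], and an adapted norm is also used in [9]. Our simplification is to apply the three-point inequality to all pairs of nodes, and to measure descent at the local iterates instead of at their mean.

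Section 2 fixes the setting. Section 3 contains the counterexample and the corrected algorithm. Section 4 states the convergence results, and Section 5 concludes. The proofs are in the appendices.

*Notations.* We use the Frobenius inner product and norm on $\mathbb R^{d\times p}$. The tangent and normal spaces of a submanifold $\mathcal M$ are $T_x\mathcal M$ and $N_x\mathcal M$. The orthogonal projector onto $T_x\mathcal M$ is $\mathcal P_x$, and $\operatorname{grad}f(x)=\mathcal P_x\nabla f(x)$. We write $\mathcal P_{\mathcal M}(u)$ for any point of $\mathcal M$ nearest to $u$.

A bold letter denotes a stack $\mathbf x=(x_1,\dots,x_n)$, on which $n\times n$ matrices act blockwise. We set $J=\frac1n\mathbf 1\mathbf 1^\top$ and
$$\hat x=\frac1n\sum_i x_i,\qquad \mathbf x^\perp=(I-J)\mathbf x,\qquad \bar x=\mathcal P_{\mathcal M}(\hat x),\qquad \bar{\mathbf x}=(\bar x,\dots,\bar x).$$
For $\mathbf x\in\mathcal M^n$,
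$$\frac1n\sum_{i,j}\|x_i-x_j\|^2=2\|\mathbf x^\perp\|^2,\qquad \|\mathbf x-\bar{\mathbf x}\|\le2\|\mathbf x^\perp\|. \tag{1}$$
The second relation holds because $\|\hat x-\bar x\|\le\|\hat x-x_i\|$ for every $i$.

## 2 Preliminaries and Problem Formulation

### 2.1 Graph Theory

The nodes $1,\dots,n$ communicate over a fixed, connected, undirected graph. Its weight matrix $W=[w_{ij}]$ has $w_{ij}=0$ whenever $i\ne j$ are not neighbors.

**Assumption 2.1.** The matrix $W$ is symmetric and doubly stochastic, and $\|W-J\|_2<1$.

This standard condition is implicit in [1], where symmetry enters the gradient of the consensus potential and contraction enters Lemma 4.7. The Metropolis weights used there satisfy it. Put
$$\tilde W=\tfrac12(I+W),\qquad \gamma=\tfrac12\bigl(1-\|W-J\|_2\bigr)\in(0,\tfrac12].$$
On stacks with zero mean, the eigenvalues of $\tilde W$ lie in $[\gamma,1-\gamma]$.

### 2.2 Problem Formulation

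Let $\mathcal M\subset\mathbb R^{d\times p}$ be a compact smooth submanifold without boundary. The problem is
$$\min_{x\in\mathcal M}\ h(x)=f(x)+r(x),\qquad f=\frac1n\sum_{i=1}^nf_i, \tag{2}$$
where only node $i$ knows $f_i$. We denote the optimal value by $h^*$. The assumptions on the objective are those of [1].

**Assumption 2.2.** Each $\nabla f_i$ is $L_f$-Lipschitz on the convex hull of $\mathcal M$, and $\|\nabla f_i\|\le L_g$ on $\mathcal M$.

**Assumption 2.3.** The function $r:\mathbb R^{d\times p}\to\mathbb R$ is convex and $L_r$-Lipschitz.

**Definition 2.1.** A point $x\in\mathcal M$ is stationary for (2) if $0\in\mathcal P_x(\nabla f(x)+\partial r(x))$.

We use two standard facts about $\mathcal M$. First, the smooth map $x\mapsto\mathcal P_x$ is Lipschitz in operator norm, with some constant $L_p$. Second, $\mathcal M$ is $R$-proximally smooth for some $R>0$. By [14, Theorem 4.18], this means that
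$$|\langle\nu,z-x\rangle|\le\frac{\|\nu\|}{2R}\|z-x\|^2\qquad(x,z\in\mathcal M,\ \nu\in N_x\mathcal M). \tag{3}$$
It follows that
$$\operatorname{dist}(x+\eta,\mathcal M)\le\frac{\|\eta\|^2}{2R}\qquad(x\in\mathcal M,\ \eta\in T_x\mathcal M). \tag{4}$$
Indeed, the geodesic $c$ with $c(0)=x$ and $c'(0)=\eta$ has speed $\|\eta\|$ and normal acceleration. Apply (3) at $c(t)$ with $\nu=c''(t)$ and $z=c(t')$, and let $t'\to t$. This gives $\|c''(t)\|\le\|\eta\|^2/R$, so $\|c(1)-x-\eta\|\le\|\eta\|^2/(2R)$.

## 3 Algorithm Development

We first recall PR-EXTRA and show why it fails. We then give the corrected iteration.

### 3.1 The PR-EXTRA Algorithm

PR-EXTRA [1, (10)] has stepsizes $\alpha,\tau>0$. It starts near consensus, with $s_{i,0}=-\alpha\operatorname{grad}f_i(x_{i,0})$, and iterates
$$\begin{aligned}
y_{i,k}&=\mathcal P_{\mathcal M}\Bigl(\sum_jw_{ij}x_{j,k}+s_{i,k}\Bigr),\\
\eta_{i,k}&=\operatorname*{argmin}_{\eta\in T_{y_{i,k}}\mathcal M}\ \frac1{2\tau}\|\eta\|^2+r(y_{i,k}+\eta),\\
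x_{i,k+1}&=\mathcal P_{\mathcal M}(y_{i,k}+\eta_{i,k}),\\
s_{i,k+1}&=s_{i,k}+\sum_j(w_{ij}-\tilde w_{ij})x_{j,k}-\alpha\bigl[\operatorname{grad}f_i(x_{i,k+1})-\operatorname{grad}f_i(x_{i,k})\bigr].
\end{aligned} \tag{5}$$
For small stepsizes, [1, Theorem 4.1] asserts that
$$\min_{0\le k\le K}\max\bigl\{\|\operatorname{grad}f(\bar x_k)\|^2,\ \|\mathbf x_k-\bar{\mathbf x}_k\|^2,\ \|\boldsymbol\eta_k\|^2\bigr\}=\mathcal O(1/K). \tag{6}$$
In addition, [1, Theorem 4.2(3)] asserts that the accumulation points are stationary.

**Proposition 3.1.** Let $\mathcal M$ be the unit circle in $\mathbb R^2$. On any network, let $f_i(x)=-x^{(1)}$ for all $i$ and $r(x)=-x^{(2)}$, where superscripts denote coordinates. Run (5) with all nodes started at $(\cos\theta_0,\sin\theta_0)$.

1. For all $\alpha,\tau>0$, all $\theta_0$ and all $k$,
$$\max\{\|\operatorname{grad}f(\bar x_k)\|,\|\boldsymbol\eta_k\|\}\ge(1+\alpha+1/\tau)^{-1}.$$
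In particular, (6) is false.
2. If $\alpha,\tau\le1$ and $\theta_0\in[0,\pi/2]$, the iterates converge. For each $\alpha$, the limit is stationary for at most one value of $\tau$, and it is never stationary for $\tau=\alpha$.

*Proof.* See Appendix A.

The example satisfies Assumptions 2.2 and 2.3, and both $\mathbf x_0$ and $\mathbf s_0$ are in exact consensus. Part 1 reflects a defect of the measure: (6) asks for stationarity of $f$ and of $r$ separately. Part 2 reflects a defect of the iteration: the steps for $f$ and $r$ are taken at different base points, which creates a bias.

**Remark 3.1.** One invalid step in [1, Appendix G] is the summation of the descent inequality over $k=0,\dots,K$. Its additive constant $D_4$ is counted once instead of $K+1$ times.

### 3.2 The Corrected Algorithm

We treat $f$ and $r$ in the same tangent space, and we include the correction variable in the transmitted message.

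**Algorithm 1.** Choose $\alpha>0$ and $x_{i,0}\in\mathcal M$, and set $s_{i,0}=-\alpha\nabla f_i(x_{i,0})$. For $k=0,1,\dots$, node $i$ computes
$$\eta_{i,k}=\operatorname*{argmin}_{\eta\in T_{x_{i,k}}\mathcal M}\ \frac1{2\alpha}\|\eta-s_{i,k}\|^2+r(x_{i,k}+\eta), \tag{7a}$$
$$x_{i,k+1}=\mathcal P_{\mathcal M}(x_{i,k}+\eta_{i,k}), \tag{7b}$$
$$s_{i,k+1}=\sum_j\tilde w_{ij}(x_{j,k+1}+s_{j,k})-x_{i,k+1}-\alpha\bigl[\nabla f_i(x_{i,k+1})-\nabla f_i(x_{i,k})\bigr]. \tag{7c}$$

Averaging (7c) over the nodes and using the initialization gives
$$\hat s_k=-\frac\alpha n\sum_j\nabla f_j(x_{j,k})\qquad(k\ge0). \tag{8}$$

**Remark 3.2.** In each iteration, node $j$ sends the single matrix $x_{j,k+1}+s_{j,k}$ once. It also evaluates one gradient, solves one tangent subproblem and computes one projection, whereas (5) needs two projections. All iterates $x_{i,k}$ are feasible. If $\mathcal M$ is replaced by the whole space, (7) is the P2D2 recursion [4, (14)] with unit dual stepsize. If moreover $r=0$, it is the EXTRA recursion.

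## 4 Convergence Analysis

Throughout this section, Assumptions 2.1–2.3 hold and the iterates are those of Algorithm 1. We first state an inequality for one local step. We then deduce a consensus estimate and a descent estimate, and add the two.

Put
$$\varepsilon=\frac{\gamma^2}{300},\qquad \mathbf u_k=\mathbf x_k+\mathbf s_k,\qquad \boldsymbol\Delta_k=\mathbf x_{k+1}-\mathbf x_k.$$
On stacks with zero mean, the operator $B=\tilde W(I-\tilde W)^{-1}$ is positive definite. Hence
$$\|(\mathbf a,\mathbf b)\|_*^2=\|\mathbf a\|^2+\langle\mathbf b,B\mathbf b\rangle$$
defines a Euclidean norm on pairs of such stacks. We measure disagreement and objective value by
$$E_k=\|(\mathbf u_k^\perp,\mathbf s_k^\perp)\|_*^2,\qquad H_k=\sum_i\bigl(h(x_{i,k})-h^*\bigr).$$
The three lemmas concern an iteration $k$ at which
$$\alpha L_f\le\varepsilon\qquad\text{and}\qquad\max_i\|s_{i,k}\|+\alpha L_r\le\varepsilon R. \tag{9}$$
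The proof of Theorem 4.1 shows that (9) holds at every iteration.

**Lemma 4.1.** If (9) holds, then $\|\eta_{i,k}\|^2\le2\|\Delta_{i,k}\|^2$ for each $i$, and for every $z\in\mathcal M$,
$$\alpha\bigl[r(x_{i,k+1})-r(z)\bigr]+\langle u_{i,k}-x_{i,k+1},\,z-x_{i,k+1}\rangle\le2\varepsilon\|z-x_{i,k+1}\|^2+4\varepsilon\|\Delta_{i,k}\|^2. \tag{10}$$

*Proof.* See Appendix B.

With zero on the right, (10) would be the variational inequality of a convex proximal mapping. Taking $z=x_{j,k+1}$ and summing over all pairs $(i,j)$ cancels the regularizer and yields consensus.

**Lemma 4.2.** If (9) holds, then
$$E_{k+1}\le(1-\gamma/4)E_k+9\varepsilon\|\boldsymbol\Delta_k\|^2.$$

*Proof.* See Appendix C.

Taking $z=x_{i,k}$ instead yields descent. The error term is $\xi_{i,k}=s_{i,k}+\alpha\nabla f(x_{i,k})$, the deviation of $s_{i,k}$ from a gradient step on the global cost.

**Lemma 4.3.** If (9) holds, then
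$$\|\mathbf x_k^\perp\|^2\le E_k/\gamma,\qquad\|\boldsymbol\xi_k\|^2\le2E_k/\gamma, \tag{11}$$
and
$$\alpha(H_{k+1}-H_k)\le E_k/\gamma-\bigl(\tfrac12-7\varepsilon\bigr)\|\boldsymbol\Delta_k\|^2.$$

*Proof.* See Appendix D.

To state the rate, we replace $\|\operatorname{grad}f(\bar x_k)\|$ in (6) by the composite residual
$$G_k=\max_i\ \operatorname{dist}\Bigl(0,\ \mathcal P_{\bar x_k}\bigl(\nabla f(\bar x_k)+\partial r(x_{i,k}+\eta_{i,k})\bigr)\Bigr).$$
The subdifferential is evaluated at the output of the tangent step, where that step supplies a subgradient. If $r$ is constant, then $G_k=\|\operatorname{grad}f(\bar x_k)\|$.

**Theorem 4.1.** Suppose that $\|\mathbf x_0^\perp\|\le\gamma\varepsilon R/9$, which holds for every common starting point. Let
$$0<\alpha\le\min\left\{\frac{\varepsilon}{L_f},\ \frac{\varepsilon^2R^2}{9H_0},\ \frac{\gamma^{3/2}\varepsilon R}{12\sqrt n\,(L_g+L_r)}\right\}, \tag{12}$$
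where a fraction with zero denominator is read as $+\infty$. Define
$$V_0=\alpha H_0+\frac{8E_0}{\gamma^2},\qquad L=L_f+L_p(L_g+L_r),\qquad C=\max\{8,(5/\alpha+2L)^2\}.$$
Then
$$\sum_{k=0}^\infty\max\bigl\{G_k^2,\ \|\mathbf x_k-\bar{\mathbf x}_k\|^2,\ \|\boldsymbol\eta_k\|^2\bigr\}\le CV_0. \tag{13}$$
In particular, for every $K\ge0$,
$$\min_{0\le k\le K}\max\bigl\{G_k^2,\ \|\mathbf x_k-\bar{\mathbf x}_k\|^2,\ \|\boldsymbol\eta_k\|^2\bigr\}\le\frac{CV_0}{K+1}.$$

*Proof.* See Appendix E.

**Theorem 4.2.** Under the hypotheses of Theorem 4.1, the sequences $\{\mathbf x_k\}$ and $\{\mathbf x_k+\boldsymbol\eta_k\}$ have the same nonempty set of accumulation points. Each has the form $(x^*,\dots,x^*)$, where $x^*$ is stationary for (2).

*Proof.* See Appendix F.

**Remark 4.1.** The analyses in [1, 11] work with the projected mean $\bar x_k$. They use the Lipschitz continuity of $\mathcal P_{\mathcal M}$ on a tube, a quadratic bound on $\|\bar x_k-\hat x_k\|$, and a separate argument that keeps the iterates near consensus. None of these is needed here. The mean $\bar x_k$ occurs in none of the three lemmas, and (9) follows from the decrease of the same Lyapunov function that gives the rate.

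## 5 Conclusion

The convergence theorem for PR-EXTRA in [1] is false, and changing its stationarity measure does not repair it. The guarantee it aimed at is nevertheless attainable. From a start near consensus, Algorithm 1 approaches stationarity at the rate $\mathcal O(1/K)$ on any compact smooth submanifold, with a constant stepsize and one transmitted matrix per iteration. The initial radius and the stepsize bound are explicit, and we have not tried to optimize them.

## Appendix A. Proof of Proposition 3.1

Write $x(\theta)=(\cos\theta,\sin\theta)$ and $t(\theta)=(-\sin\theta,\cos\theta)$. Then
$$\operatorname{grad}f(x(\theta))=\sin\theta\;t(\theta),\qquad\mathcal P_{\mathcal M}\bigl(x(\theta)+a\,t(\theta)\bigr)=x(\theta+\arctan a).$$
The nodes have identical data, and $(W-\tilde W)\mathbf 1=0$. By induction they remain in consensus, with $s_{i,k}=-\alpha\operatorname{grad}f(x_{i,k})$. Writing $x_{i,k}=x(\theta_k)$ and $y_{i,k}=x(\varphi_k)$, the iteration (5) becomes
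$$\varphi_k=\theta_k-\arctan(\alpha\sin\theta_k),\qquad\eta_{i,k}=\tau\cos\varphi_k\;t(\varphi_k),\qquad\theta_{k+1}=\varphi_k+\arctan(\tau\cos\varphi_k).$$

Since $|\theta_k-\varphi_k|\le\alpha|\sin\theta_k|$,
$$1\le|\sin\theta_k|+|\cos\theta_k|\le(1+\alpha)|\sin\theta_k|+|\cos\varphi_k|\le(1+\alpha)\|\operatorname{grad}f(\bar x_k)\|+\frac{\|\boldsymbol\eta_k\|}{\tau}.$$
This proves part 1.

For $\alpha,\tau\le1$, the maps $\theta_k\mapsto\varphi_k$ and $\varphi_k\mapsto\theta_{k+1}$ are continuous and nondecreasing, and they send $[0,\pi/2]$ into itself. Hence $\{\theta_k\}$ is monotone, and $(\theta_k,\varphi_k)$ converges to a pair satisfying
$$\alpha\sin\theta^*=\tau\cos\varphi^*.$$
The only stationary point of $h(x(\theta))=-\cos\theta-\sin\theta$ in $[0,\pi/2]$ is $\pi/4$. If $\theta^*=\pi/4$, then $\varphi^*=\pi/4-\arctan(\alpha/\sqrt2)\in(0,\pi/4)$. This forces $\tau=\alpha/(\sqrt2\cos\varphi^*)$, a single value, which is smaller than $\alpha$. ∎

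## Appendix B. Proof of Lemma 4.1

Drop the indices $i,k$ and write $x^+=x_{i,k+1}$. The optimality condition of (7a) provides $v\in\partial r(x+\eta)$ and $\nu\in N_x\mathcal M$ with
$$s-\alpha v=\eta+\nu. \tag{14}$$
Since $\|v\|\le L_r$ and $\eta\perp\nu$, condition (9) gives $\|\eta\|\le\varepsilon R$ and $\|\nu\|\le\varepsilon R$.

Let $w=x+\eta-x^+=\eta-\Delta$. By (4),
$$\|w\|\le\frac{\|\eta\|^2}{2R}\le\frac\varepsilon2\|\eta\|\le\frac14\|\eta\|.$$
Thus $\|\eta\|\le\frac43\|\Delta\|$, and so
$$\|\eta\|^2\le2\|\Delta\|^2,\qquad\|w\|\le\|\Delta\|^2/R,\qquad\|w\|\le\varepsilon\|\Delta\|.$$

By (14), $u-x^+=\alpha v+\nu+w$. We pair each of these three terms with $z-x^+$. Convexity and Lipschitz continuity of $r$, together with $\alpha L_r\le\varepsilon R$, give
$$\begin{aligned}
\alpha\langle v,z-x^+\rangle&\le\alpha[r(z)-r(x+\eta)]+\alpha\langle v,w\rangle\\
&\le\alpha[r(z)-r(x^+)]+2\alpha L_r\|w\|\\
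&\le\alpha[r(z)-r(x^+)]+2\varepsilon\|\Delta\|^2.
\end{aligned}$$
Applying (3) to $z$ and to $x^+$ gives
$$\langle\nu,z-x^+\rangle\le\frac\varepsilon2\bigl(\|z-x\|^2+\|\Delta\|^2\bigr)\le\varepsilon\|z-x^+\|^2+\frac{3\varepsilon}2\|\Delta\|^2.$$
Finally,
$$\langle w,z-x^+\rangle\le\frac\varepsilon2\bigl(\|z-x^+\|^2+\|\Delta\|^2\bigr).$$
Adding the three estimates proves (10). ∎

## Appendix C. Proof of Lemma 4.2

Let $\mathbf a=\mathbf x_{k+1}^\perp$ and $\mathbf b=\mathbf s_k^\perp$. Take $z=x_{j,k+1}$ in (10), sum over $i$ and $j$, and divide by $n$. The values of $r$ cancel, and (1) gives
$$\|\mathbf a\|^2-\langle\mathbf u_k^\perp,\mathbf a\rangle\le4\varepsilon\|\mathbf a\|^2+4\varepsilon\|\boldsymbol\Delta_k\|^2.$$
The left side is at least $\frac12(\|\mathbf a\|^2-\|\mathbf u_k^\perp\|^2)$. Hence $(1-8\varepsilon)\|\mathbf a\|^2\le\|\mathbf u_k^\perp\|^2+8\varepsilon\|\boldsymbol\Delta_k\|^2$, and therefore
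$$(1-8\varepsilon)\|(\mathbf a,\mathbf b)\|_*^2\le E_k+8\varepsilon\|\boldsymbol\Delta_k\|^2. \tag{15}$$

Let $\mathbf c$ be the zero-mean part of the stack with blocks $\alpha[\nabla f_i(x_{i,k+1})-\nabla f_i(x_{i,k})]$. Then $\|\mathbf c\|\le\varepsilon\|\boldsymbol\Delta_k\|$, so
$$\|(\mathbf c,\mathbf c)\|_*^2=\langle\mathbf c,(I-\tilde W)^{-1}\mathbf c\rangle\le\frac{\varepsilon^2}{\gamma}\|\boldsymbol\Delta_k\|^2.$$
By (7c),
$$(\mathbf u_{k+1}^\perp,\mathbf s_{k+1}^\perp)=\mathcal T(\mathbf a,\mathbf b)-(\mathbf c,\mathbf c),\qquad\mathcal T(\mathbf a,\mathbf b):=\bigl(\tilde W(\mathbf a+\mathbf b),\ \tilde W(\mathbf a+\mathbf b)-\mathbf a\bigr).$$
For real $a,b$ and $\lambda\in(0,1)$, expanding the squares shows that
$$\lambda^2(a+b)^2+\frac\lambda{1-\lambda}\bigl(\lambda(a+b)-a\bigr)^2=\lambda\Bigl(a^2+\frac\lambda{1-\lambda}b^2\Bigr).$$
In an orthonormal eigenbasis of $\tilde W$ on the zero-mean stacks, this identity yields
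$$\|\mathcal T(\mathbf a,\mathbf b)\|_*^2\le(1-\gamma)\|(\mathbf a,\mathbf b)\|_*^2.$$
Young's inequality and (15) now give
$$\begin{aligned}
E_{k+1}&\le\Bigl(1+\frac\gamma2\Bigr)(1-\gamma)\|(\mathbf a,\mathbf b)\|_*^2+\Bigl(1+\frac2\gamma\Bigr)\frac{\varepsilon^2}\gamma\|\boldsymbol\Delta_k\|^2\\
&\le\frac{1-\gamma/2}{1-8\varepsilon}\bigl(E_k+8\varepsilon\|\boldsymbol\Delta_k\|^2\bigr)+\frac{3\varepsilon^2}{\gamma^2}\|\boldsymbol\Delta_k\|^2.
\end{aligned}$$
Since $8\varepsilon\le\gamma/4$, the first fraction is at most $1-\gamma/4$. Since $3\varepsilon\le\gamma^2$, the second is at most $\varepsilon$. ∎

## Appendix D. Proof of Lemma 4.3

We have $B\succeq\frac\gamma{1-\gamma}I$. For every $k$, whether or not (9) holds, the Cauchy–Schwarz inequality therefore gives
$$\bigl(\|\mathbf u_k^\perp\|+\|\mathbf s_k^\perp\|\bigr)^2\le\Bigl(1+\frac{1-\gamma}\gamma\Bigr)E_k=\frac{E_k}\gamma. \tag{16}$$
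As $\mathbf x_k=\mathbf u_k-\mathbf s_k$, the first bound in (11) follows. By (8),
$$\xi_{i,k}=(s_{i,k}-\hat s_k)+\frac\alpha n\sum_j\bigl[\nabla f_j(x_{i,k})-\nabla f_j(x_{j,k})\bigr].$$
Jensen's inequality, (1) and (16) then give the second bound:
$$\|\boldsymbol\xi_k\|\le\|\mathbf s_k^\perp\|+\sqrt2\,\varepsilon\|\mathbf x_k^\perp\|\le\sqrt{2E_k/\gamma}.$$

Inequality (10) with $z=x_{i,k}$ and the $L_f$-smoothness of $f$ give, respectively,
$$\begin{aligned}
\alpha[r(x_{i,k+1})-r(x_{i,k})]&\le\langle s_{i,k},\Delta_{i,k}\rangle-(1-6\varepsilon)\|\Delta_{i,k}\|^2,\\
\alpha[f(x_{i,k+1})-f(x_{i,k})]&\le\langle\alpha\nabla f(x_{i,k}),\Delta_{i,k}\rangle+\varepsilon\|\Delta_{i,k}\|^2.
\end{aligned}$$
Add these, sum over $i$, and use $\langle\boldsymbol\xi_k,\boldsymbol\Delta_k\rangle\le E_k/\gamma+\frac12\|\boldsymbol\Delta_k\|^2$. ∎

## Appendix E. Proof of Theorem 4.1

Define the nonnegative quantities
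$$V_k=\alpha H_k+\frac{8E_k}{\gamma^2},\qquad D_k=\frac{E_k}\gamma+\frac14\|\boldsymbol\Delta_k\|^2.$$
We have $7\varepsilon+72\varepsilon/\gamma^2\le\frac7{1200}+\frac{72}{300}<\frac14$. Hence, whenever (9) holds at iteration $k$, Lemmas 4.2 and 4.3 give
$$V_{k+1}\le V_k-D_k. \tag{17}$$

We next verify (9). Its first part is contained in (12). Split $(\mathbf u_0^\perp,\mathbf s_0^\perp)=(\mathbf x_0^\perp,0)+(\mathbf s_0^\perp,\mathbf s_0^\perp)$ and use $\|\mathbf s_0\|\le\alpha\sqrt nL_g$ to obtain
$$\sqrt{V_0}\le\sqrt{\alpha H_0}+\frac3\gamma\Bigl(\|\mathbf x_0^\perp\|+\alpha L_g\sqrt{n/\gamma}\Bigr).$$
If $V_k\le V_0$, then (8) and (16) give $\|s_{i,k}\|\le\|\mathbf s_k^\perp\|+\|\hat s_k\|\le\sqrt{V_0}+\alpha L_g$. Consequently,
$$\|s_{i,k}\|+\alpha L_r\le\sqrt{\alpha H_0}+\frac3\gamma\|\mathbf x_0^\perp\|+\frac{4\sqrt n\,\alpha(L_g+L_r)}{\gamma^{3/2}}\le\varepsilon R,$$
because each of the three terms is at most $\varepsilon R/3$ by hypothesis. Thus $V_k\le V_0$ implies (9), which implies $V_{k+1}\le V_0$. By induction, (9) and (17) hold for all $k$, and
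$$\sum_{k=0}^\infty D_k\le V_0.$$

It remains to bound the three residuals by $D_k$. By (1), (11) and Lemma 4.1,
$$\|\mathbf x_k-\bar{\mathbf x}_k\|^2\le4D_k,\qquad\|\boldsymbol\eta_k\|^2\le8D_k,\qquad\|\boldsymbol\xi_k\|^2\le2D_k.$$
The subgradient $v\in\partial r(x_{i,k}+\eta_{i,k})$ in (14) satisfies
$$\alpha\,\mathcal P_{x_{i,k}}\bigl(\nabla f(x_{i,k})+v\bigr)=\mathcal P_{x_{i,k}}\xi_{i,k}-\eta_{i,k}.$$
The right side has norm at most $(\sqrt2+\sqrt8)\sqrt{D_k}\le5\sqrt{D_k}$. For this fixed $v$, the map $x\mapsto\mathcal P_x(\nabla f(x)+v)$ is $L$-Lipschitz on $\mathcal M$. Moving from $x_{i,k}$ to $\bar x_k$ therefore gives
$$G_k\le(5/\alpha+2L)\sqrt{D_k}.$$
So the $k$-th term of (13) is at most $CD_k$, and summing over $k$ completes the proof. ∎

## Appendix F. Proof of Theorem 4.2

Accumulation points exist because $\mathcal M$ is compact. By (13), the quantities $G_k$, $\|\mathbf x_k-\bar{\mathbf x}_k\|$ and $\|\boldsymbol\eta_k\|$ tend to zero along the whole sequence. Hence the two sequences have the same accumulation points, and each is of the form $(x^*,\dots,x^*)$ with $x^*\in\mathcal M$.

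Take a subsequence converging to such a point. Along it, both $\bar x_k$ and $x_{1,k}+\eta_{1,k}$ tend to $x^*$. Choose $v_k\in\partial r(x_{1,k}+\eta_{1,k})$ with $\|\mathcal P_{\bar x_k}(\nabla f(\bar x_k)+v_k)\|\le G_k$. Since $\|v_k\|\le L_r$, we may pass to a further subsequence on which $v_k\to v^*$. The graph of $\partial r$ is closed, so $v^*\in\partial r(x^*)$. By continuity, $\mathcal P_{x^*}(\nabla f(x^*)+v^*)=0$. ∎
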